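\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\xs}{x_{*}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\hu}{\widehat{u}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\live}{\widehat{x_{*}^{\intercal}\beta}}
\newcommand{\V}{{\rm V}}
\newcommand{\cA}{\mathcal{A}}

\title{An Elementary Proof of Asymptotic Normality for the\\ LiVE Estimator in High-dimensional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LiVE estimator of Guo, Rakshit, Herman and Chen yields confidence intervals for the case probability in a sparse logistic model, at an arbitrary covariate vector. Its weights are computed from the same outcomes as the residuals that they multiply. The original proof of asymptotic normality handles this dependence by symmetrization and a purpose-built contraction inequality. We give a short proof that uses no empirical process theory. The weighted residual is an exponential function of the linear predictor, and its slope at the true parameter has conditional mean $-1$. The effect of the estimated weights is therefore controlled by Hoeffding's and H\"older's inequalities. We keep the estimator, the design conditions and the sparsity range, and we ask less of the initial estimator than the original proof does. Two clauses of the printed theorem go beyond what its proof establishes. We show by examples that both are false as stated.
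\end{abstract}

\section{Introduction}

In studies based on electronic health records, disease status is often predicted by a logistic model with many candidate predictors and few labeled patients. Before a patient is classified from such a model, one would like a confidence interval for that patient's probability of being a case. \citet{GRHC}, abbreviated below as GRHC, constructed such an interval from a bias-corrected estimator called LiVE (Linearization with Variance Enhancement). Their main result, Theorem~1, states that this estimator is asymptotically normal and determines the order of its variance. The purpose of this paper is to prove that result by elementary means.

\subsection{Problem Formulation}

We observe independent and identically distributed pairs $(X_{i\cdot},y_i)\in\R^p\times\{0,1\}$, $1\le i\le n$, with
\begin{equation}
\PP(y_i=1\mid X_{i\cdot})=h(X_{i\cdot}\T\beta),\qquad h(z)=\frac{1}{1+e^{-z}}.
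\label{eq: model}
\end{equation}
The vector $\beta$ has at most $k\ge1$ non-zero entries, and $p$ may be much larger than $n$. Given a deterministic loading $\xs\neq0$, the case probability is $h(\xs\T\beta)$. Since $h$ is increasing, it suffices to make inference for $\xs\T\beta$. No sparsity is assumed for $\xs$, the precision matrix or the inverse Hessian.

\subsection{Our Results and Contribution}

LiVE corrects an initial estimate by an average of residuals, each divided by its estimated variance. GRHC expand the residual and treat the estimated weight separately, which leads to the supremum of a nonlinear empirical process. We expand the weighted residual as a whole. With $s=2y-1$,
\begin{equation}
\frac{y-h(z)}{h(z)(1-h(z))}=s\,(1+e^{-sz}).
\label{eq: identity}
\end{equation}
This identity splits the estimation error into a conditionally independent sum, a term linear in the initial error, and a quadratic remainder. Each is handled in a few lines. The paper makes two contributions.

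\begin{enumerate}
\item We give a new proof of the limit theorem and its variance bounds, stated here as Theorem~\ref{thm: main}. The whole argument consists of Section~\ref{sec: linearization} and Section~\ref{sec: proof}. Its probabilistic tools are the scalar inequalities of Bernstein, Hoeffding and Berry--Esseen. It needs no symmetrization, contraction inequality, cone condition, restricted eigenvalue bound or Lagrangian duality.

\item We settle two differences between the statement and the proof in GRHC. First, their proof uses an $\ell_2$ bound on the initial estimator. This bound holds for the penalized estimator used in LiVE, but it is missing from their Condition~(B). Second, their proof gives the variance bounds with a failure probability containing a term $n^{-c}$, where the statement has $e^{-cn}$. Proposition~\ref{prop: examples} shows that the literal statement is false on both points, so no proof can recover it. Theorem~\ref{thm: main} contains the theorem as GRHC prove it, over their entire range of $(n,p,k)$ and for every loading.
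\end{enumerate}

\subsection{Comparison with Existing Literature}

Bias correction of the Lasso goes back to \citet{ZZ}, \citet{vdGBRD} and \citet{JM}. The program defining the projection direction is modeled on \citet{JM}, and its variance enhancement constraint is due to \citet{CCG}. Two steps of our proof are the same as in GRHC and these predecessors: we check that the population direction is feasible, and we apply a central limit theorem conditionally on the design.

We know of no proof of the LiVE theorem other than the original one, to which the survey of \citet{CGX} also refers. Its central step is Lemma~1 of GRHC. That lemma combines symmetrization (their Lemma~6), a contraction inequality for $\{-1,0,1\}$-valued multipliers (their Lemma~7), and a Lipschitz estimate for the weights over a cone. Here one application of Hoeffding's inequality takes its place. Their duality argument for the variance lower bound is replaced by the Cauchy--Schwarz inequality, which gives the same bound.

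Related logistic estimators have been analyzed with sample splitting by \citet{MCL}, \citet{CGM} and \citet{MB}. \citet{LT} develop their own debiased estimator for non-sparse loadings in possibly misspecified models. Their analysis starts from both an $\ell_1$ rate and a prediction error rate for the initial estimator.

The ingredients of our argument are known from propensity score estimation. The left side of \eqref{eq: identity} equals $y/h(z)-(1-y)/(1-h(z))$, the factor in the covariate balancing equations of \citet{IR}. The exponential form of these inverse probability weights underlies the calibration loss of \citet{Tan1}. The closest earlier argument is that of \citet{Tan2}; see equations (20)--(22) of the arXiv version. There an augmented inverse probability weighted estimator is expanded about the limiting parameter, and the linear term is bounded by an $\ell_\infty$ norm times an $\ell_1$ norm. What we add is the observation that this type of argument proves the LiVE theorem, although the projection direction is not assumed to converge. GRHC mention the weighted estimating function in their Section~2.5, but set its expansion aside because the weight also has to be differentiated. Finally, the entrywise comparison of Gram matrices in \eqref{eq: gram} is standard \citep{vdGB}, as is the convexity argument in Appendix~\ref{sec: proof lasso} \citep{vdG}.

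\subsection{Notation}

The design matrix $X$ has rows $X_{i\cdot}\T$ and entries $X_{ij}$. We write $\hS=X\T X/n$ and $\Sigma=\E\hS$. The support of $\beta$ is $S$, and $e_1,\dots,e_p$ is the standard basis. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The sub-Gaussian norm is $\|U\|_{\psi_2}=\inf\{K>0:\E e^{U^2/K^2}\le2\}$. Limits are taken as $n\to\infty$ with $p=p_n\to\infty$, and inequalities are asserted for all sufficiently large $n$. The positive constants $c$ and $C$ depend only on the constants in the assumptions and may change between occurrences. The symbols $\lesssim$ and $\asymp$ suppress such constants. We set $r_n=(\log p/n)^{1/2}$.

\section{Methodology}

Section~\ref{sec: live} recalls the estimator, and Section~\ref{sec: linearization} derives the error decomposition on which the proof rests.

\subsection{The LiVE Estimator}
\label{sec: live}

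Given an initial estimator $\hb$, which may use the whole sample, GRHC define
\begin{equation}
\live=\xs\T\hb+\frac1n\sum_{i=1}^n\hu\T X_{i\cdot}\,
\frac{y_i-h(X_{i\cdot}\T\hb)}{h(X_{i\cdot}\T\hb)(1-h(X_{i\cdot}\T\hb))}.
\label{eq: live}
\end{equation}
The projection direction $\hu$ minimizes $u\T\hS u$ over $u\in\R^p$ subject to
\begin{align}
\|\hS u-\xs\|_\infty&\le\|\xs\|_2\lambda_n,\label{eq: c1}\\
\big|\xs\T\hS u-\|\xs\|_2^2\big|&\le\|\xs\|_2^2\lambda_n,\label{eq: c2}\\
\|Xu\|_\infty&\le\|\xs\|_2\tau_n.\label{eq: c3}
\end{align}
The tuning parameters satisfy
\[
Ar_n\le\lambda_n\lesssim r_n,\qquad A(\log n)^{1/2}\le\tau_n\lesssim(\log n)^{1/2},
\]
where $A\ge4$ is a sufficiently large constant depending only on Condition (A1) below. The requirement that $A$ be large is implicit in the feasibility argument of GRHC (their Lemma~4).

The program minimizes the Euclidean norm of $Xu$ over a closed convex set of vectors $Xu$. Hence, if it is feasible, a minimizer exists and $X\hu$ is uniquely determined by $X$. If it is infeasible, the estimator may be defined arbitrarily. Since $h'=h(1-h)$, the variance used for normalization in GRHC is
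\begin{equation}
\V=\frac1{n^2}\sum_{i=1}^n\frac{(\hu\T X_{i\cdot})^2}{h'(X_{i\cdot}\T\beta)}.
\label{eq: V}
\end{equation}

\subsection{Linearization: Expanding the Weighted Residual}
\label{sec: linearization}

Put $\delta=\hb-\beta$ and, for $1\le i\le n$,
\[
\theta_i=X_{i\cdot}\T\beta,\qquad t_i=X_{i\cdot}\T\delta,\qquad a_i=X_{i\cdot}\T\hu,\qquad
s_i=2y_i-1,\qquad w_i=e^{-s_i\theta_i}.
\]
The weighted residual $\psi_i(z)=(y_i-h(z))/h'(z)$ equals $1/h(z)=1+e^{-z}$ if $y_i=1$, and $-1/(1-h(z))=-(1+e^{z})$ if $y_i=0$. This proves \eqref{eq: identity}. With $\phi(t)=e^{-t}-1+t$, it follows that
\[
\psi_i(\theta_i+t_i)=\psi_i(\theta_i)-w_it_i+s_iw_i\,\phi(s_it_i).
\]
Substituting into \eqref{eq: live} gives the exact decomposition
\begin{equation}
\live-\xs\T\beta=M+G\T\delta+Q,
\label{eq: decomposition}
\end{equation}
where
\[
M=\frac1n\sum_{i=1}^na_i\psi_i(\theta_i),\qquad
G=\xs-\frac1n\sum_{i=1}^nw_ia_iX_{i\cdot},\qquad
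Q=\frac1n\sum_{i=1}^na_is_iw_i\,\phi(s_it_i).
\]
Neither $M$ nor $G$ involves $\hb$, and given $X$ both are sums of independent terms. Moreover,
\begin{equation}
\E(w_i\mid X)=h(\theta_i)e^{-\theta_i}+(1-h(\theta_i))e^{\theta_i}=1,
\qquad\text{so}\qquad \E(G\mid X)=\xs-\hS\hu.
\label{eq: mean one}
\end{equation}
The conditional mean of $G$ is thus exactly the vector that constraint \eqref{eq: c1} keeps small.

\section{Theoretical Justification}

\subsection{Model Conditions and Initial Estimators}
\label{sec: conditions}

We work under the two model conditions of GRHC.
\begin{enumerate}
\item[(A1)] There are positive constants $K,c_0,C_0$ such that $\|X_{i\cdot}\T v\|_{\psi_2}\le K\|v\|_2$ for every $v\in\R^p$, and all eigenvalues of $\Sigma$ lie in $[c_0,C_0]$.
\item[(A2)] There is a constant $c_{\min}>0$ such that, with probability at least $1-p^{-c}$, all of $h(\theta_1),\dots,h(\theta_n)$ lie in $[c_{\min},1-c_{\min}]$.
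\end{enumerate}
We also keep their sparsity condition,
\begin{equation}
\rho_n:=\frac{\tau_nk\log p}{\sqrt n}=\sqrt n\,\tau_nkr_n^2\longrightarrow0.
\label{eq: sparsity}
\end{equation}
It implies $kr_n\to0$ and $\tau_n/\sqrt n\to0$. Our requirement on the initial estimator is the following.
\begin{enumerate}
\item[(B$'$)] $\|\delta\|_1=O_{\PP}(kr_n)$ and $\sqrt n\,\tau_n\|\delta\|_2^2=o_{\PP}(1)$.
\end{enumerate}
For comparison, the condition printed in GRHC reads as follows.
\begin{enumerate}
\item[(B)] With probability at least $1-p^{-c}-e^{-cn}$, both $\|\delta\|_1\le Ckr_n$ and $\|\delta_{S^c}\|_1\le C\|\delta_S\|_1$.
\end{enumerate}
The proofs of their Lemma~1 and Proposition~4 use in addition that, with high probability,
\begin{equation}
\|\delta\|_2\le C\sqrt k\,r_n.
\label{eq: l2}
\end{equation}
This is the event $\mathcal A_5$ of their Section~6. It gives $\sqrt n\,\tau_n\|\delta\|_2^2\lesssim\rho_n$, so (B$'$) is weaker than the hypotheses used in the original proof. In particular, (B$'$) contains no cone condition.

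The initial estimator proposed for LiVE is the penalized maximum likelihood estimator
\begin{equation}
\hb^{\rm L}\in\arg\min_b\ \{L(b)+\lambda\|b\|_1\},\qquad
L(b)=\frac1n\sum_{i=1}^n\Big[\log\big(1+e^{X_{i\cdot}\T b}\big)-y_iX_{i\cdot}\T b\Big],
\label{eq: lasso}
\end{equation}
with $\lambda>0$. The next proposition shows that it satisfies (B$'$). These rates are well known, and the short proof in Appendix~\ref{sec: proof lasso} is included for completeness.

\begin{Proposition}
\label{prop: lasso}
Assume {\rm(A1)}, {\rm(A2)} and \eqref{eq: sparsity}. Fix $\eta,\Lambda>0$ and let $\lambda_0=\|\nabla L(\beta)\|_\infty$. There is a constant $C_1$, depending only on {\rm(A1)}, such that the following holds with probability at least $1-p^{-c}-n^{-c}$. We have $\lambda_0\le C_1r_n$, and whenever $(1+\eta)\lambda_0\le\lambda\le\Lambda r_n$,
\[
\|\hb^{\rm L}-\beta\|_1\le Ckr_n,\qquad \|\hb^{\rm L}-\beta\|_2\le C\sqrt k\,r_n.
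\]
In particular, the bounds hold for $\lambda=2C_1r_n$.
\end{Proposition}

\subsection{Asymptotic Normality and Statistical Inference}

\begin{Theorem}
\label{thm: main}
Assume {\rm(A1)}, {\rm(A2)} and \eqref{eq: sparsity}, and let $\xs\ne0$ be arbitrary. For every initial estimator satisfying {\rm(B$'$)} and every $0<\alpha<1$,
\begin{equation}
\PP\Big[\V^{-1/2}\big(\live-\xs\T\beta\big)\ge z_\alpha\Big]\longrightarrow\alpha.
\label{eq: normality}
\end{equation}
With probability at least $1-p^{-c}-n^{-c}$, the direction $\hu$ exists and
\begin{equation}
c\,\|\xs\|_2/\sqrt n\le\V^{1/2}\le C\,\|\xs\|_2/\sqrt n.
\label{eq: variance}
\end{equation}
\end{Theorem}

The confidence interval of GRHC follows at once. Let $\widehat\V$ be \eqref{eq: V} with $\hb$ in place of $\beta$. Since $|(\log h')'|=|1-2h|\le1$, we have $|\log(\widehat\V/\V)|\le\|X\delta\|_\infty$, which tends to zero in probability by \eqref{eq: sup} below. Hence the interval with endpoints $h\big(\live\pm z_{\alpha/2}\widehat\V^{1/2}\big)$ covers the case probability with probability tending to $1-\alpha$.

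\subsection{Relation to the Printed Statement}

Theorem~1 of GRHC is printed with (B) in place of (B$'$), and with probability $1-p^{-c}-e^{-cn}$ for \eqref{eq: variance}. Their Lemma~4, on which the upper bound in \eqref{eq: variance} depends, gives $1-p^{-c}-n^{-c}$, as we do.

Each printed clause follows from Theorem~\ref{thm: main} in part of the parameter range. If $k\rho_n\to0$, then (B) alone implies (B$'$), because $\|\delta\|_2\le\|\delta\|_1$. If $\log p\lesssim\log n$, then $n^{-c}$ is absorbed into $p^{-c}$ after decreasing $c$. Neither clause holds in general.

\begin{Proposition}
\label{prop: examples}
Each of the following occurs for some sequence of models satisfying {\rm(A1)}, {\rm(A2)} and \eqref{eq: sparsity}, with $\xs=e_1$.
\begin{enumerate}
\item[(a)] We have $p=n$ and $k=\lceil n^{1/4}\rceil$, and there is an initial estimator satisfying {\rm(B)} for which the probability in \eqref{eq: normality} tends to $1$.
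\item[(b)] We have $p=\lceil\exp(n^{1/4})\rceil$ and $k=1$, and with probability at least $n^{-C}$ the direction $\hu$ exists and $n\V\ge c\log n$.
\end{enumerate}
\end{Proposition}

In (a), $k\rho_n\asymp(\log n)^{3/2}$. The range $k\rho_n\to0$ in which (B) suffices is therefore sharp up to logarithmic factors when $p=n$. In (b), $n^{-C}$ eventually exceeds $p^{-c}+e^{-cn}$ for every fixed $c>0$. Neither example affects the asymptotic validity of LiVE with the initial estimator \eqref{eq: lasso}. The examples are constructed in Appendix~\ref{sec: proof examples}.

\section{Proof}
\label{sec: proof}

We use the tail bound $\PP(|U|>t)\le2\exp(-t^2/\|U\|_{\psi_2}^2)$, which is Markov's inequality, and three classical results.
\begin{itemize}
\item \emph{Bernstein} \citep[Sections~2.7 and~2.8]{Ver}. If the pairs $(U_i,W_i)$ are i.i.d.\ and $\|U_i\|_{\psi_2},\|W_i\|_{\psi_2}\le B$, then for $0<t\le1$,
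\[
\PP\Big(\Big|\frac1n\sum_{i=1}^nU_iW_i-\E U_1W_1\Big|>t\Big)\le2e^{-c_Bnt^2},
\]
where $c_B>0$ depends only on $B$.
\item \emph{Hoeffding} \citep[Theorem~2]{Hoe}. If the $Z_i$ are independent and centered with $|Z_i|\le b_i$, then $\PP(|\sum_iZ_i|>t)\le2\exp\{-t^2/(2\sum_ib_i^2)\}$.
\item \emph{Berry--Esseen} \citep[Section~XVI.5]{Fel}. If in addition $\sum_i\E Z_i^2=1$, then
$\sup_x|\PP(\sum_iZ_i\le x)-\Phi(x)|\le6\sum_i\E|Z_i|^3\le6\max_ib_i$.
\end{itemize}

\subsection{Proof of Theorem \ref{thm: main}}

By homogeneity, assume $\|\xs\|_2=1$. Put $u^*=\Sigma^{-1}\xs$, so that $\|u^*\|_2\le1/c_0$. Let $\cA$ be the event that
\begin{gather}
\max_i|\theta_i|\le C,\qquad \max_{i,j}|X_{ij}|\le C\sqrt{\log(np)},\qquad \|Xu^*\|_\infty\le A\sqrt{\log n},
\label{eq: event1}\\
|v\T(\hS-\Sigma)v'|\le Ar_n\quad\text{for all }v,v'\in\{e_1,\dots,e_p,\xs,u^*\}.
\label{eq: event2}
\end{gather}
This event depends only on $X$. Apply (A2) and the sub-Gaussian tail bound to \eqref{eq: event1}, and Bernstein's inequality to the at most $(p+2)^2$ pairs in \eqref{eq: event2}. For large enough $A$ and $C$, a union bound gives $\PP(\cA)\ge1-p^{-c}-n^{-c}$.

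We work on $\cA$ from now on. There $w_i$, $|\psi_i(\theta_i)|$ and $1/h'(\theta_i)$ are bounded by a constant for either value of $y_i$. So are $\hS_{jj}$, $\xs\T\hS\xs$ and $(u^*)\T\hS u^*$, by \eqref{eq: event2}. Also, for every $v\in\R^p$,
\begin{align}
|v\T(\hS-\Sigma)v|&\le Ar_n\|v\|_1^2,\label{eq: gram}\\
\|Xv\|_\infty&\le C\sqrt{\log(np)}\,\|v\|_1\le C\rho_n\,\frac{\|v\|_1}{kr_n},\label{eq: sup}
\end{align}
where the last step uses $\log(np)\le2\log n\log p$.

\medskip\noindent\underline{Proof of \eqref{eq: variance}.}
We have $\hS u^*-\xs=(\hS-\Sigma)u^*$. By \eqref{eq: event1} and \eqref{eq: event2}, $u^*$ therefore satisfies \eqref{eq: c1}--\eqref{eq: c3}, and $\hu$ exists. Constraint \eqref{eq: c2}, the Cauchy--Schwarz inequality and the minimality of $\hu$ give
\[
(1-\lambda_n)^2\le(\xs\T\hS\hu)^2\le(\xs\T\hS\xs)(\hu\T\hS\hu),
\qquad
\hu\T\hS\hu\le(u^*)\T\hS u^*.
\]
Thus $\hu\T\hS\hu\asymp1$. Since $4\le1/h'(\theta_i)\le C$, we obtain $n\V\asymp\hu\T\hS\hu\asymp1$.

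\medskip\noindent\underline{Proof of \eqref{eq: normality}.}
We treat the three terms of \eqref{eq: decomposition} in turn. The $a_i$ are functions of $X$, and $|a_i|\le\tau_n$ by \eqref{eq: c3}.

\emph{The main term.} Given $X$, the summands of $M$ are independent, centered and bounded by $C\tau_n/n$. Their variances add up to $\V\asymp1/n$. By the Berry--Esseen inequality,
\begin{equation}
\sup_x\big|\PP(\V^{-1/2}M\le x\mid X)-\Phi(x)\big|\le C\tau_n/\sqrt n\longrightarrow0.
\label{eq: M}
\end{equation}

\emph{The linear term.} By \eqref{eq: mean one} and \eqref{eq: c1}, $\|\E(G\mid X)\|_\infty\le\lambda_n$. Given $X$, the difference $G_j-\E(G_j\mid X)$ is the sum of the independent centered variables $(1-w_i)a_iX_{ij}/n$. These are bounded by $b_i=C\tau_n|X_{ij}|/n$, and $\sum_ib_i^2=C^2\tau_n^2\hS_{jj}/n\lesssim\tau_n^2/n$. Hoeffding's inequality and a union bound over $j$ give $\|G\|_\infty\le C\tau_nr_n$ with conditional probability at least $1-1/p$. Hence, however $\delta$ depends on the data,
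\begin{equation}
\sqrt n\,|G\T\delta|\le\sqrt n\,\|G\|_\infty\|\delta\|_1=O_{\PP}(\rho_n)=o_{\PP}(1).
\label{eq: G}
\end{equation}

\emph{The remainder.} By \eqref{eq: sup} and (B$'$), $\max_i|t_i|\le1$ with probability tending to one. On $[-1,1]$ we have $0\le\phi(t)\le t^2$. On that event, \eqref{eq: gram} and (B$'$) give
\begin{equation}
\sqrt n\,|Q|\le C\sqrt n\,\tau_n\,\delta\T\hS\delta
\le C\sqrt n\,\tau_n\big(\|\delta\|_2^2+r_n\|\delta\|_1^2\big)
=o_{\PP}(1)+O_{\PP}(kr_n\rho_n)=o_{\PP}(1).
\label{eq: Q}
\end{equation}

Since $\PP(\cA)\to1$, averaging \eqref{eq: M} over $X$ shows that $\V^{-1/2}M$ converges in distribution to $N(0,1)$. By \eqref{eq: variance}, \eqref{eq: G} and \eqref{eq: Q}, $\V^{-1/2}(G\T\delta+Q)=o_{\PP}(1)$. Slutsky's lemma gives \eqref{eq: normality}. \qed

\appendix

\section{Additional Proofs}

The proof of Theorem~\ref{thm: main} uses nothing from this appendix.

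\subsection{Proof of Proposition \ref{prop: lasso}}
\label{sec: proof lasso}

Work on $\cA$. Given $X$, the $j$-th coordinate of $\nabla L(\beta)$ is a sum of independent centered variables bounded by $|X_{ij}|/n$. Hoeffding's inequality and a union bound give $\lambda_0\le C_1r_n$ with conditional probability at least $1-1/p$.

Let $d=\hb^{\rm L}-\beta$ and $v=d/\max\{1,\|Xd\|_\infty\}$. By convexity, the penalized objective is no larger at $\beta+v$ than at $\beta$. Hence
\[
L(\beta+v)-L(\beta)\le\lambda(\|\beta\|_1-\|\beta+v\|_1)\le2\lambda\|v_S\|_1-\lambda\|v\|_1.
\]
Since $\|Xv\|_\infty\le1$ and $\max_i|\theta_i|\le C$, Taylor's theorem bounds the left side from below by $c\,v\T\hS v-\lambda_0\|v\|_1$. Therefore
\begin{equation}
c\,v\T\hS v+\frac{\eta}{1+\eta}\,\lambda\|v\|_1\le2\lambda\sqrt k\,\|v\|_2.
\label{eq: basic}
\end{equation}
In particular, $\|v\|_1\le C\sqrt k\|v\|_2$. Then \eqref{eq: gram} gives $v\T\hS v\ge(c_0-Ckr_n)\|v\|_2^2\ge c_0\|v\|_2^2/2$. Returning to \eqref{eq: basic}, we obtain $\|v\|_2\le C\sqrt k\,r_n$ and hence $\|v\|_1\le Ckr_n$. By \eqref{eq: sup}, $\|Xv\|_\infty\le C\rho_n<1$, which forces $v=d$. \qed

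\subsection{Proof of Proposition \ref{prop: examples}}
\label{sec: proof examples}

\noindent\underline{Proof of (a).}
Let $X_{i1}=1$, and let the other entries of $X$ be independent uniform signs, so that $\Sigma=I$. Set $\beta_1=-1$, $\beta_2=\dots=\beta_k=k^{-2}$, and $\beta_j=0$ for $j>k$. Then $|\theta_i+1|\le1/k$, and (A1), (A2) and \eqref{eq: sparsity} hold. Put $\gamma=kr_n$. We shift the intercept of the penalized estimator, computed with $\lambda=2C_1r_n$, and take
\[
\hb=\hb^{\rm L}+\gamma e_1.
\]
Work on the intersection of $\cA$ with the event of Proposition~\ref{prop: lasso}. Since $p=n$, it has probability at least $1-p^{-c}$. There $d=\hb^{\rm L}-\beta$ satisfies $\|d\|_1\le C\gamma$ and $\|d\|_2\le C\gamma/\sqrt k$. Hence $\|\delta\|_1\le C\gamma$ and $\|\delta_S\|_1\ge|\delta_1|\ge\gamma/2$, which proves (B).

We now evaluate $Q$. We have $t_i=\gamma+X_{i\cdot}\T d$ and $|t_i|\le C\gamma$. By \eqref{eq: gram}, $d\T\hS d\le C\gamma^2/k$, so
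\[
\frac1n\sum_{i=1}^n|t_i^2-\gamma^2|\le C\gamma\,(d\T\hS d)^{1/2}\le C\gamma^2/\sqrt k.
\]
Since $\phi(t)=t^2/2+O(|t|^3)$ near zero and $|a_i|\le\tau_n$,
\[
Q=\frac{\gamma^2}{2}\Big[\frac1n\sum_{i=1}^na_is_iw_i+O\big(\tau_n\gamma+\tau_n/\sqrt k\big)\Big],
\]
and the error term in the brackets tends to zero. Next,
\[
\E(s_iw_i\mid X)=1-2h(\theta_i)=\kappa+O(1/k),\qquad \kappa=1-2h(-1)>0.
\]
Constraint \eqref{eq: c2} gives $n^{-1}\sum_ia_i=e_1\T\hS\hu=1+O(\lambda_n)$. Given $X$, the average $n^{-1}\sum_ia_is_iw_i$ therefore has mean $\kappa+O(\lambda_n+\tau_n/k)$ and variance $O(\tau_n^2/n)$. It follows that $Q=\gamma^2(\kappa/2+o_{\PP}(1))$.

Because $\sqrt n\,\gamma^2\ge\log n$, we have $\sqrt n\,Q\to+\infty$ in probability. The proofs of \eqref{eq: variance}, \eqref{eq: M} and \eqref{eq: G} did not use the $\ell_2$ part of (B$'$), so they still apply. By \eqref{eq: decomposition}, $\V^{-1/2}(\live-\xs\T\beta)\to+\infty$ in probability.

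\medskip\noindent\underline{Proof of (b).}
Let $g_i\sim N(0,1)$ and $\xi_i\sim N(0,I_{p-1})$, $1\le i\le n$, be independent. Independently of these and of one another, let the rows take one of the three forms
\[
(g_i,\,0),\qquad(0,\,\xi_i),\qquad\frac4{\tau_n}\,(1,\,\xi_i),
\]
each with probability $1/3$. Then $\Sigma=\frac13(1+16/\tau_n^2)I$, and (A1) holds with absolute constants because $\tau_n\ge4$. Take $\beta=e_1/n$. Then $\max_i|\theta_i|\le1$ outside an event of probability at most $2ne^{-n^2/2}\le1/p$, so (A2) holds. Condition \eqref{eq: sparsity} holds since $\log p\asymp n^{1/4}$.

Let $\mathcal E$ be the event that the first row has the first form and $\tau_n\le g_1\le\tau_n+1$. Since $\tau_n^2\lesssim\log n$, we have $\PP(\mathcal E)\ge n^{-C}$. Let $N$ be the number of rows of the third form, and let $\bar\xi$ be the average of their $\xi_i$. Conditionally on $\mathcal E$, with probability tending to one,
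\[
\hS_{11}\le\tfrac12,\qquad N\ge n/4,\qquad\|\bar\xi\|_\infty\le2\sqrt{\log p/N}\le\lambda_n,
\]
and $\xi_1,\dots,\xi_n$ are linearly independent. The first two bounds follow from Chebyshev's inequality, and the third from the Gaussian tail bound and $A\ge4$. Linear independence holds almost surely, since $p-1\ge n$.

Suppose that $\mathcal E$ and all these properties hold. By linear independence, there is a vector $u$ with $u_1=0$ such that $X_{i\cdot}\T u=n\tau_n/(4N)\le\tau_n$ on the rows of the third form and $X_{i\cdot}\T u=0$ on all other rows. Then $\hS u=(1,\bar\xi)$, so $u$ is feasible and $\hu$ exists.

Constraint \eqref{eq: c3}, applied to the first row, forces $|\hu_1|\le1$. Constraint \eqref{eq: c2} now gives
\[
1-\lambda_n\le\frac1n\sum_{i=1}^nX_{i1}a_i
\le\hS_{11}|\hu_1|+\frac4{\tau_n}\cdot\frac1n\sum_{i=1}^n|a_i|
\le\frac12+\frac4{\tau_n}\,(\hu\T\hS\hu)^{1/2}.
\]
Hence $n\V\ge4\,\hu\T\hS\hu\ge c\tau_n^2\ge c\log n$ on an event of probability at least $\PP(\mathcal E)/2$. \qed

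\end{document}
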